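# Prescribing the Effect of Scan Order in Gibbs Sampling: Models with Any Mixing Times and Bounds on Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler updates one variable at a time, either at random or systematically in the order given by a permutation. He, De Sa, Mitliagkas and Ré showed that the permutation can change the mixing time by a polynomial factor. We determine all the ways in which mixing times of at least five sweeps can depend on the permutation. For large $n$, the only relation among the $n!$ mixing times is that deleting the first update of a scan saves at most one step. Every assignment that obeys this rule is attained exactly. We also find how large the model has to be: to make an arbitrary set of cyclic orders the fast ones, $(1+o(1))n/e$ values per variable are necessary and sufficient. With binary variables, exchanging two consecutive variables can raise the mixing time from $5n$ to $2^{(1-o(1))n}$. For pairwise models on a given graph, we show that the mixing time depends on the permutation only through its winding numbers, up to an additive term, and that it can depend on them arbitrarily.

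## 1 Introduction

Gibbs sampling [8] approximates a distribution $\pi$ on $n$ variables by repeatedly choosing a variable and redrawing it given the others. *Random scan* makes these choices independently and uniformly. *Systematic scan* cycles through a fixed permutation, and one pass is called a *sweep*. Anyone who uses systematic scan must therefore pick one of $n!$ samplers.

It was long conjectured that this choice has little effect on the mixing time [5, 16]. Roberts and Rosenthal [19] and He, De Sa, Mitliagkas and Ré [11] gave counterexamples. He et al. built one model with a few unusually good permutations and another with a few unusually bad ones. They also showed that the best and worst systematic scans can compare with random scan in every logically consistent way.

Their classification describes three numbers per model, while their experiments plot the mixing time of every permutation. We call this whole function the *profile* of the model, and we ask which profiles exist. Any general structure would be useful. For example, if similar permutations had similar mixing times, a good one could be sought by local search. We show that there is essentially no such structure.

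- In Section 3.1, we construct a model with any prescribed profile above $5n$, subject to one trivial inequality. The mixing times are exact to the step. On binary variables, the construction makes one cyclic order take $2^{(1-o(1))n}$ steps while all others take at most $5n$.
- In Section 3.2, we fix a graph and allow only pairwise factors. We identify the pairs of permutations whose mixing times are tied together, and show that the mixing times, including that of random scan, are otherwise free.
- In Section 4, we prove bounds that match the first construction. In particular, arbitrary sets of fast orders become possible at a sharp threshold of $n/e$ values per variable.

## 2 Related Work

The published separations that we know of are polynomial. He et al. [11] obtain a factor of order $n$ between two permutations, and the model of [19] has a factor of order $n^2$ between systematic and random scan.

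He et al. also prove relative bounds for a lazy version of systematic scan. Later comparisons are spectral [4, 7, 10, 14]. Gaitonde and Mossel [7] show that systematic scan needs at most $O(n^2\log(1/\pi_{\min}))$ times as many updates as random scan. Stronger guarantees hold under structural assumptions; see, for example, [3]. These results limit the ratio of two mixing times but do not describe which profiles occur. Outside Gibbs sampling, Ding and Peres [6] showed that mixing times can be sensitive to bounded changes of edge weights.

For deterministic updates on a graph, Macauley and Mortveit [17] show that rotating the order and commuting nonadjacent vertices preserve the structure of periodic orbits. The description of these classes by circulations goes back to Pretzel [18]. Theorem 2(a) below is the analogue of this invariance for mixing times. Our contribution there is the converse.

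We use two ideas from [11]. Their sequence of dependencies model is a path with geometrically increasing weights, and their memorize and repeat model stores the update history in the variables. Our well-separated paths are relatives of snake-in-the-box codes [13] and robust positioning sequences [2]. Our counting bound follows the method of Goldberg and Jerrum [9].

## 3 Models with Prescribed Mixing Times

Fix $\epsilon\in(0,1/2)$ throughout. The *mixing time* $t_{\rm mix}$ of a scan is the least number of single-variable updates after which the total variation distance to $\pi$ is at most $\epsilon$, from every starting state in the support of $\pi$. This distance never increases, because every update preserves $\pi$.

Write $R$ for random scan and $S_\alpha$ for systematic scan with permutation $\alpha=(\alpha_1,\dots,\alpha_n)$. We extend $\alpha_k$ periodically to all integers $k$. The *rotation* of $\alpha$ is $\sigma\alpha=(\alpha_2,\dots,\alpha_n,\alpha_1)$, and a *cyclic order* is an orbit of $\sigma$. After its first update, $S_\alpha$ continues as $S_{\sigma\alpha}$. Hence every model satisfies

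$$t_{\rm mix}(S_\alpha)\le t_{\rm mix}(S_{\sigma\alpha})+1. \tag{1}$$

We describe two models in this section and give the full proofs in the appendix. Table 1 lists what the first one achieves.

**Table 1: Models and Mixing Times**

| Model | Values per variable | Random scan | Systematic scans |
|---|---|---|---|
| Sequence of dependencies [11] | $2$ | $\Theta(n^2)$ | between $n$ and $n^2$ |
| Tracks and sea | $2$ | $\le 2n\log n$ | $2^{n-O(\log^2 n)}$ for one cyclic order, $\le5n$ for the rest |
| Tracks and sea | $(1+\delta)n/e$ | $\le 2n\log n$ | $\le5n$ on any set of cyclic orders, exponential on the rest |
| Tracks and sea | unrestricted | $\le 2n\log n$ | any profile $\ge5n$ that obeys (1) |

### 3.1 Tracks and Sea

The first model is nearly uniform, but it hides one long track for each permutation that we wish to delay. A scan stays on a track only while it updates the variables in the track's own order.

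**Theorem 1.** *There is an $n_0=n_0(\epsilon)$ such that the following holds for all $n\ge n_0$ and $q\ge2$. Let $A$ be a nonempty set of permutations closed under rotation, and let $f:A\to\mathbb Z$ satisfy*

$$5n\le f(\alpha)\le f(\sigma\alpha)+1\quad\text{for all }\alpha\in A,\qquad \sum_{\alpha\in A}f(\alpha)\le q^{\,n-50\log_2^2n}.$$

*Then there is a positive distribution $\pi$ on $\mathbb Z_q^n$ with*

$$t_{\rm mix}(S_\alpha)=f(\alpha)\ \ (\alpha\in A),\qquad t_{\rm mix}(S_\beta)\le5n\ \ (\beta\notin A),\qquad t_{\rm mix}(R)\le2n\log n .$$

*With $T=\max f$, it satisfies $\log(1/\pi_{\min})\le n\log q+T\log(qn^2T)$.*

**Variables.** There are $n$ variables with values in $\mathbb Z_q$. We write $d$ for Hamming distance. A *line in direction $i$* is a set of $q$ states that differ only in variable $i$. An update of variable $i$ resamples the state within such a line.

**State Space.** For $\alpha\in A$, let $\ell_\alpha=f(\alpha)-n$. A *track* for $\alpha$ is a sequence of states $z^\alpha_0,\dots,z^\alpha_{\ell_\alpha}$ in which $z^\alpha_{k-1}$ and $z^\alpha_k$ agree outside variable $\alpha_k$. Step $k$ is a *move* if these two states differ. Steps that are not moves are needed when $q=2$, since otherwise a track would close up after two sweeps. Set $D=16\lceil3\log_2n\rceil$.

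**Lemma 1.** *The tracks can be chosen with the following properties.*

*(a) On each track, the last step is a move, and any three consecutive steps include a move. If $1\le k\le\ell_\alpha-2n-1$, then for some $k'\in\{k,k+n,k+2n\}$ both $k'$ and $k'+1$ are moves.*

*(b) If $d(z^\alpha_j,z^\beta_k)\le D+2$, then $\alpha=\beta$ and $|j-k|<n$.*

For $1\le k\le\ell_\alpha$, the *rail* $L^\alpha_k$ is the line in direction $\alpha_k$ through $z^\alpha_{k-1}$ and $z^\alpha_k$. Let $U$ be the union of all rails. The model is $\pi(x)\propto M^{-H(x)}$, where $M=qn^2T$ and

$$H(x)=\begin{cases}\text{the number of moves after step }k\text{ on track }\alpha&\text{if }x=z^\alpha_k,\\ T&\text{if }x\in U\text{ is on no track},\\ 0&\text{if }x\notin U.\end{cases}$$

The *sea* is the set where $H=0$. It consists of the complement of $U$ and the final state of each track.

**Matching Systematic Scan.** Started at $z^\alpha_0$, the scan $S_\alpha$ resamples along the rails of its track in turn. With high probability it reaches the sea after exactly $\ell_\alpha$ steps. It then needs exactly one sweep to randomize all the variables, for a total of $f(\alpha)$ steps. The inequality on $f$ ensures that the track of a rotation of $\alpha$ cannot delay it for longer.

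**Other Systematic Scans.** In a different cyclic order, some variable has a different successor. By Lemma 1(a), the track tests that successor within three sweeps. The scan then resamples along a line that is not a rail and falls into the sea, where it mixes in little more than one sweep.

**Random Scan.** Only a bounded number of rails pass through any state. Random scan therefore almost always reaches the sea in its first step, and it then mixes by coupon collecting.

**Comparison of Mixing Times.** Taking $A$ to be all permutations and $q$ large shows that (1) is the only constraint.

**Corollary 1.** *Let $n\ge n_0$. An integer-valued function $f\ge5n$ on the permutations of $n$ variables is the profile of a finite model if and only if $f(\alpha)\le f(\sigma\alpha)+1$ for all $\alpha$.*

At the other extreme, take $q=2$, let $A$ be one cyclic order, and let $f$ be constant.

**Corollary 2.** *There are positive distributions on $\{0,1\}^n$ for which one cyclic order has mixing time $2^{n-O(\log^2n)}$, every other permutation has mixing time at most $5n$, and random scan has mixing time at most $2n\log n$.*

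Exchanging any two consecutive variables repairs the slow scan. So does reversing it, although reversal preserves the eigenvalues and the $L^2(\pi)$ singular values of a sweep.

The construction also shows that finding a good order can require exhaustive search. Take $q=n$ and $f\equiv2^n$ on all permutations. Then delete the tracks of one uniformly random cyclic order, which becomes the only fast one. Different deletions change $H$ on disjoint sets of states. An algorithm that evaluates the unnormalized density $M^{-H}$ at $Q$ states therefore finds a fast permutation with probability at most $(Q+1)/(n-1)!$.

### 3.2 Relayed Counter

In the first model, all the variables interact. We now fix a connected graph $G$ with $n\ge3$ vertices and diameter $\Delta$. A *pairwise model on $G$* has finite alphabets and the form $\pi(x)\propto\prod_{uv\in E(G)}\psi_{uv}(x_u,x_v)$, with positive factors.

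For adjacent $v$ and $u$, let $c_\alpha(v,u)$ be $1$ if $u$ comes after $v$ in $\alpha$, and $0$ otherwise. The update of $v$ in sweep $s$ reads the value that $u$ received in sweep $s-c_\alpha(v,u)$. The *winding number* of a closed walk $W=(v_0,\dots,v_m)$ is

$$\omega_\alpha(W)=\sum_{i=1}^m c_\alpha(v_{i-1},v_i).$$

Two permutations are *equivalent* if all their winding numbers agree. Let $\tau(\alpha)=\lceil t_{\rm mix}(S_\alpha)/n\rceil$ be the mixing time in sweeps.

**Theorem 2.**

*(a) In every pairwise model on $G$, equivalent permutations satisfy $|\tau(\alpha)-\tau(\beta)|\le\Delta$.*

*(b) Let $\theta\ge2n+2$ be an integer-valued function that is constant on equivalence classes. Some pairwise model on $G$ has $|\tau(\alpha)-\theta(\alpha)|\le\Delta+1$ for all $\alpha$.*

*(c) Let $\lambda$ be a positive function that is constant on equivalence classes, and let $\lambda_R>0$. There are pairwise models on $G$, indexed by $B\to\infty$, with $t_{\rm mix}(S_\alpha)/B\to\lambda(\alpha)$ for all $\alpha$ and $t_{\rm mix}(R)/B\to\lambda_R$.*

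**Variables.** Each variable stores one message from each of its neighbors, and its own message is a function of what it stores. We choose the factors so that an update almost always copies the neighbors' current messages. The sampler then runs a message-passing protocol of our choice.

**State Space.** A root vertex advances a counter by exchanging messages with one neighbor. Copies of the counter are relayed around closed walks and return to the root. When the counter reaches a threshold, the root broadcasts a stop message. Nearly all the stationary mass is on the state in which every stored message says stop.

**Systematic Scans.** The counter advances once per sweep, and the copy that returns along $W$ is out of date by exactly $\omega_\alpha(W)$. The root can thus read off the class of $\alpha$ and use the threshold assigned to it.

**Random Scan.** With high probability, the delays match no permutation. The root then uses a separate threshold.

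**Comparison of Mixing Times.** On a tree, every closed walk has winding number equal to half its length, so there is one class. If $G$ has a cycle, ordering the cycle's vertices in its two directions gives different classes. Trees are therefore the only connected graphs on which the permutation can never change the mixing time by an unbounded factor. On a square grid, the row-by-row and checkerboard scans are equivalent, while the scan that reverses every other row is in a different class. On the complete graph, the classes are the cyclic orders.

## 4 Bounds on Model Size via Sign Patterns

Theorem 1 provides a budget of $q^{(1-o(1))n}$ steps, which can be spent on many short tracks or on a few long ones. We show that the exponent is optimal in both cases.

For many tracks, the obstacle is that a model has only $q^n$ parameters. They are real numbers of unlimited precision, so we count the sign patterns of polynomials in them. Let $F(\pi,t)=\{\alpha:t_{\rm mix}(S_\alpha)\le t\}$.

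**Theorem 3.** *Let $n,q\ge2$ and $t\ge1$ be integers. As $\pi$ ranges over all distributions on $\mathbb Z_q^n$, the number of distinct sets $F(\pi,t)$ is at most*

$$\exp\big(Cq^n(n\log(nq)+\log t)\big),$$

*where $C$ is an absolute constant.*

Thus, at a common threshold $t\le q^n$, at most $O(q^nn\log(nq))$ cyclic orders can be made fast or slow independently of one another. Theorem 1 does this for any family of $q^{n-O(\log^2n)}$ cyclic orders. Comparing $q^n$ with $(n-1)!$ gives a sharp threshold.

**Corollary 3.** *Fix $\delta\in(0,1)$ and let $n\to\infty$.*

*(a) If $q\ge(1+\delta)n/e$, then for every set of cyclic orders there is a model on $\mathbb Z_q^n$ in which those orders mix within $5n$ steps and all others need at least $(1+\delta/2)^n$ steps.*

*(b) If $q\le(1-\delta)n/e$, then only $2^{o((n-1)!)}$ of the $2^{(n-1)!}$ sets of cyclic orders arise as $F(\pi,t)$, even if $t$ may be as large as $\exp(e^{\delta n/2})$.*

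For long tracks, the matching bound follows by combining results of Gaitonde and Mossel [7] and Jerison [12].

**Proposition 1.** *Every model on $\mathbb Z_q^n$ with $1\le t_{\rm mix}(R)<\infty$ satisfies, for all $\alpha$,*

$$t_{\rm mix}(S_\alpha)\le C_\epsilon\,q^nn^2\,t_{\rm mix}(R)\log\big(2n\,t_{\rm mix}(R)\big).$$

When random scan mixes in polynomial time on $n$ bits, no permutation needs more than $2^{n+O(\log n)}$ steps. Corollary 2 attains $2^{n-O(\log^2n)}$.

## 5 Conclusion

For large $n$, we characterized the profiles that are at least five sweeps everywhere, and we found the alphabet size at which every set of cyclic orders can be the fast set. For pairwise models on a graph, winding numbers give the corresponding characterization up to an additive error.

These results concern worst-case starting states, and our slow starting states have very little stationary mass. In Theorem 1, $\log(1/\pi_{\min})$ is polynomial when $T$ and $\log q$ are. It is exponential in Corollary 2, as the bound of [7] requires. We do not impose the condition on holding probabilities used in [11]. The constant $n_0$ is large, and the alphabets in Theorem 2 grow with the prescribed times. We leave open the profiles that go below $5n$ and the profiles of pairwise models with a fixed alphabet.

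## A Proofs for Section 3.1

Throughout, $n$ is large, and $o(1)$ terms are uniform in $q$, $A$, $f$ and the starting state. We drop $\alpha$ from the notation when only one track is involved.

### A.1 Choosing the Tracks

*Proof of Lemma 1.* On a track of length $\ell$, write $\ell-k=sn+i$ with $0\le i<n$. Call step $k$ *free* if $s+i\equiv1\pmod3$, and *forced* otherwise. This pattern has four properties:

- Step $\ell$ is forced.
- Any three consecutive steps include a forced step.
- Exactly one of the steps $k,k+n,k+2n$ is free.
- Any $n$ consecutive steps include at least $n/3-2$ free steps.

Start from $z_{-3n}=0$. At a forced step $k$, add $1$ to variable $\alpha_k$. At a free step, replace it by a uniform element of $\mathbb Z_q$. All draws, on all tracks, are independent. Keep the states $z_0,\dots,z_\ell$.

Forced steps are moves, so (a) always holds. For its last assertion, at most one of the three candidates $k'$ is free, and at most one is followed by a free step.

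For (b), consider each pair of indices that are on different tracks, or are at least $n$ apart on one track. Its *bad event* is that the two states are within distance $D+2$. A ball of that radius has at most $V=(nq)^{D+2}$ states.

Each $z_k$ with $k\ge0$ is uniform and depends only on the draws at steps in $(k-3n,k]$. So two states on different tracks, or at least $3n$ steps apart, are independent, and their bad event has probability at most $Vq^{-n}$. If $n\le k-j<3n$, then given $z_j$, at least $n/3-2$ coordinates of $z_k$ are independent and uniform. That bad event has probability at most $Vq^{2-n/3}$. The bad events involving any one index therefore have total probability at most

$$p=V\Big(q^{-n}\sum_{\alpha\in A}f(\alpha)+4nq^{2-n/3}\Big).$$

A bad event shares draws only with events that involve an index less than $3n$ steps from one of its own two indices, on the same track. There are at most $12n$ such indices.

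The Lovász local lemma says that all bad events can be avoided if, for each of them, the events sharing draws with it (itself included) have total probability at most $1/4$. This is [1, Lemma 5.1.1] with weights equal to twice the probabilities. Since $n\le q^{\log_2n}$, we have $12nV\le q^{49\log_2^2n}$ for large $n$. Hence $12np\le1/4$ for large $n$, uniformly in $q$. ∎

Fewer than $n$ consecutive steps update distinct variables. So in the situation of Lemma 1(b), $d(z_j,z_k)$ equals the number of moves between $j$ and $k$. This shows that $H$ is well defined. With Lemma 1(a), it also gives

$$|j-k|\le3\,d(z_j,z_k)+2\qquad\text{whenever }d(z_j,z_k)\le D+2. \tag{2}$$

A *subcube of dimension $D$* is a set obtained by fixing all but $D$ variables.

**Lemma 2.**

*(a) A line that contains two points of $U$ is a rail.*

*(b) The only track states on $L_k$ are $z_{k-1}$ and $z_k$. The unique minimizer of $H$ on $L_k$ is $z_k$.*

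*(c) A subcube of dimension $D$ meets at most $3D+9$ rails.*

*(d) Every state has neighbors in $U$ in at most $15$ directions.*

*Proof.* (a) Let $y,y'\in U$ be at distance $1$. By Lemma 1(b), any rails containing them belong to one track and have indices less than $n$ apart. Choose $L_j\ni y$ and $L_k\ni y'$ with $|k-j|$ minimal. If $j=k$, we are done, so assume by symmetry that $j<k$.

Since $z_j\in L_{j+1}$ and $z_{k-1}\in L_{k-1}$, minimality gives $y\ne z_j$ and $y'\ne z_{k-1}$. The steps $j,\dots,k$ update distinct variables, so

$$y'(\alpha_j)=z_j(\alpha_j)\ne y(\alpha_j),\qquad y(\alpha_k)=z_{k-1}(\alpha_k)\ne y'(\alpha_k).$$

Thus $d(y,y')\ge2$, a contradiction.

(b) By Lemma 1(b), a track state on $L_k$ is some $z_j$ on the same track with $|j-k|<n$. Its variable $\alpha_k$ agrees with $z_k$ if $j\ge k$, and with $z_{k-1}$ if $j<k$. It therefore equals one of these two states. The second claim follows from the definition of $H$.

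(c) If two rails meet the subcube, their states $z_j$ and $z_k$ are within distance $D+2$. They lie on one track, and $|j-k|\le3D+8$ by (2).

(d) If two rails contain neighbors of $x$, their states $z_j$ and $z_k$ are within distance $4$. By Lemma 1(b) and (2), there are at most $15$ such rails. A rail through $x$ accounts for one direction, and any other rail contains at most one neighbor of $x$. ∎

### A.2 Mixing in the Sea

The *greedy chain* updates a variable by choosing a uniformly random minimizer of $H$ on the corresponding line. A Gibbs update differs from a greedy update by at most $q/M=1/(n^2T)$ in total variation. Over $\max(T,n^2)$ steps, the two chains can therefore be coupled to agree with probability $1-o(1)$.

By Lemma 2, the greedy chain follows three rules:

- An update along the rail $L_k$ leads to $z_k$.
- An update along a line that is not a rail leads to the sea.
- The chain never leaves the sea.

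Call a random state $X$ *diffuse* if there is a set $J$ of $D$ variables such that $X_J$ is independent of the other variables and lies on any given line of $\mathbb Z_q^J$ with probability at most $2n^{-3}$. A rail meets a subcube in at most a line. Conditioning on the variables outside $J$ and applying Lemma 2(c) shows that a diffuse state satisfies

$$\Pr(X\in U)\le\eta:=2(3D+9)n^{-3}=o(n^{-2}). \tag{3}$$

Any state with $D$ coordinates that are jointly uniform and independent of the rest is diffuse. In particular, the uniform distribution $\nu$ has $\nu(U)\le\eta$. Since $\pi\ge\nu$ outside $U$, it follows that $\|\pi-\nu\|_{\rm TV}\le\eta$.

**Lemma 3.** *In each of the following cases, the final distribution of the greedy chain is within $o(1)$ of $\pi$.*

*(a) It starts in the sea and makes a fixed sequence of at most $n^2$ updates. The first $2D$ updated variables are distinct, and every variable is updated at some time after step $D$.*

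*(b) It starts at the end $z_\ell$ of the track for $\alpha$ and updates $\alpha_{\ell+1},\dots,\alpha_{\ell+n}$.*

*Proof.* The *uniform chain* replaces the chosen variable by a uniform value. In the sea, a greedy update is a uniform update conditioned on staying in the sea. The two chains can thus be coupled to agree until the uniform chain leaves the sea, which it can do only by entering $U$.

(a) Let $J$ be the first $D$ variables updated, and divide these updates into groups of $16$. We claim that, given the past, a group produces any specified values with probability at most $1/2$.

If not, each update along the specified path has a unique minimizer. The current state is in the sea, so it is that minimizer. The chain then stays at one state that has neighbors in $U$ in $16$ directions, contrary to Lemma 2(d).

A line of $\mathbb Z_q^J$ specifies the values of all groups but one. It therefore has probability at most $2^{1-D/16}\le2n^{-3}$ at time $D$. The variables outside $J$ are still deterministic at that time.

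Continue from time $D$ with the uniform chain. Up to time $2D$, its state is diffuse by means of $J$. From then on, it is diffuse by means of the variables updated at times $D+1,\dots,2D$. By (3), the coupling fails with probability at most $n^2\eta=o(1)$. The uniform chain ends with distribution $\nu$.

(b) Let $Q$ be the subcube through $z_\ell$ with free variables $\alpha_{\ell+1},\dots,\alpha_{\ell+D}$. By Lemma 1(b), a rail $L_j$ that meets $Q$ is on the same track and has $\ell-j<n$. If $j<\ell$, variable $\alpha_\ell$ has the value $z_{\ell-1}(\alpha_\ell)$ throughout $L_j$. This differs from its value on $Q$, because step $\ell$ is a move.

Hence $Q\cap U=\{z_\ell\}$, and $Q$ lies in the sea. The two chains agree for the first $D$ steps, after which the uniform chain is diffuse. It reaches $\nu$ at step $n$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 1

It suffices to analyze the greedy chain, since all times below are at most $\max(T,n^2)$.

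**Lower Bound.** Start $S_\alpha$ at $z^\alpha_0$. It is at $z_\ell$ at time $\ell$, and it does not update $\alpha_\ell$ again until time $\ell+n$. At time $f(\alpha)-1$, this variable is deterministic. The distance to $\pi$ is then at least $1-1/q-o(1)>\epsilon$, so $t_{\rm mix}(S_\alpha)\ge f(\alpha)$.

**Upper Bound for Systematic Scan.** Fix a permutation $\beta$ and a starting state. If the chain is surely in the sea at time $3n+3$, then Lemma 3(a), applied to the next $n+D$ updates, shows that it mixes by time $4n+D+3\le5n$.

This covers the case in which the first update leads to the sea. Otherwise, the first update is along a rail $L^\alpha_i$ with $1\le i<\ell_\alpha$. Then $\beta_1=\alpha_i$, and the state at time $1$ is $z_i$.

Suppose first that $\beta$ has the same cyclic order as $\alpha$. Then $\beta=\sigma^{i-1}\alpha\in A$. The chain follows the track and reaches its end at time $\ell_\alpha-i+1$. By Lemma 3(b), it mixes by time

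$$f(\alpha)-(i-1)\le f(\sigma^{i-1}\alpha)=f(\beta).$$

Now suppose that the cyclic orders differ. A *plateau* is a maximal interval $[j,k]$ of indices on which the track is constant. It has at most three indices. Consider any plateau other than the final one. By Lemmas 1(b) and 2(b), the rails through its state are the $L_m$ with $\max(j,1)\le m\le k+1$. The rail $L_{k+1}$ leads to the next plateau, and the others leave the state unchanged.

Whenever the chain is at this state at a positive time, its latest update was along some $L_m$ with $j\le m\le k$. Any $n$ consecutive updates have distinct directions, so this happens at no more than $k-j+1$ times. Until it reaches the sea, the chain therefore visits the plateaus in order and spends at most one time step per index. Its first plateau starts at an index of at least $i-2$.

If $\ell_\alpha\le i+3n$, it follows that the chain is in the sea by time $3n+3$. Otherwise, choose a variable $v$ whose successors in $\alpha$ and $\beta$ differ. By Lemma 1(a), there is a $k\in[i,i+3n-1]$ such that $\alpha_k=v$ and both $k$ and $k+1$ are moves. Then $\{k\}$ is a plateau. If the chain reaches it, the chain has just updated $v$, and its next direction is neither $\alpha_k$ nor $\alpha_{k+1}$. That update leads to the sea. Again the chain is in the sea by time $3n+3$.

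We conclude that $t_{\rm mix}(S_\beta)\le5n$ for $\beta\notin A$, and $t_{\rm mix}(S_\beta)\le\max(5n,f(\beta))=f(\beta)$ for $\beta\in A$.

**Upper Bound for Random Scan.** By Lemma 2(d), the first update leads to the sea with probability at least $1-15/n$. The next $2D$ variables are distinct with probability $1-O(D^2/n)$. With probability $1-O(1/n)$, every variable is updated after time $D+1$ and by time $\lfloor2n\log n\rfloor$. Conditioning on the sequence of variables and applying Lemma 3(a) gives the bound.

Finally, $H\le T$ and the normalizing constant is at most $q^n$, so $\pi_{\min}\ge q^{-n}M^{-T}$. ∎

## B Proofs for Section 3.2

### B.1 Equivalent Permutations

The function $c_\alpha-c_\beta$ is antisymmetric on edges. It sums to zero on all closed walks exactly when

$$c_\alpha(v,u)-c_\beta(v,u)=g(v)-g(u)$$

for some integer-valued function $g$. It suffices to check the closed walks that go out from a fixed root in a spanning tree, cross one edge, and return in the tree. These have length at most $2n$. Since $g$ changes by at most $1$ along an edge, we may assume $0\le g\le\Delta$.

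*Proof of Theorem 2(a).* Write $(v,s)$ for the update of $v$ in sweep $s$. Take $\tau(\beta)+\Delta$ sweeps of $S_\alpha$. Sort these updates by the position of $(v,s-g(v))$ in the two-sided infinite scan with order $\beta$.

For adjacent $u$ and $v$, the update $(u,s')$ originally precedes $(v,s)$ exactly when $s'\le s-c_\alpha(v,u)$. This is equivalent to

$$s'-g(u)\le s-g(v)-c_\beta(v,u).$$

Sorting therefore preserves the order of updates at adjacent vertices, and also at equal vertices. Updates at distinct nonadjacent vertices commute, so the product of the transition matrices is unchanged.

The sorted sequence contains $\tau(\beta)$ consecutive sweeps of $S_\beta$. These bring any distribution within $\epsilon$ of $\pi$, and later updates keep it there. Hence $\tau(\alpha)\le\tau(\beta)+\Delta$, and the other inequality is symmetric. ∎

### B.2 Protocols as Gibbs Samplers

A *protocol* gives each vertex a finite message set $\Sigma_v$ containing a stop message $\top$, and a rule $F_v:\prod_{u\sim v}\Sigma_u\to\Sigma_v$. Messages have nonnegative integer ranks $h$, and $\top$ has a strictly larger rank than every other message. We require each output to be either $\top$ or of larger rank than every input. In particular, an input $\top$ forces the output $\top$.

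Let variable $v$ take values $x_v=(x_v[u])_{u\sim v}\in\prod_{u\sim v}\Sigma_u$. Its *message* is $m_v=F_v(x_v)$. Define

$$\Phi(x)=\sum_v\sum_{u\sim v}\big(1+h(m_u)\big)\,\mathbb I\big[x_v[u]=m_u\big].$$

Each term depends on two adjacent variables, so $\pi\propto M^{\Phi}$ is a pairwise model on $G$ for every $M>0$.

**Lemma 4.** *With the other variables fixed, $\Phi$ is uniquely maximized by $x_v=(m_u)_{u\sim v}$. Its unique global maximizer is the state $x^\top$ in which every entry is $\top$.*

*Proof.* The edge $uv$ contributes

$$\big(1+h(m_u)\big)\,\mathbb I\big[x_v[u]=m_u\big]+\big(1+h(x_u[v])\big)\,\mathbb I\big[x_u[v]=m_v\big].$$

We show that, as a function of $x_v$, this is maximal exactly when $x_v[u]=m_u$.

If $x_u[v]=\top$, then $m_u=\top$. The choice $x_v[u]=\top$ earns both terms, and any other choice loses the first.

If $x_u[v]\ne\top$, then $h(x_u[v])<h(m_u)$. The choice $x_v[u]=m_u$ gives $h(m_v)\ge h(m_u)$, so it earns exactly the first term. Any other choice earns at most the second term, which is smaller. This proves the first claim.

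A global maximizer must therefore have $x_v[u]=m_u$ for all adjacent $u,v$. If some $m_v\ne\top$, then a neighbor $u$ has $m_u\ne\top$, and $h(m_v)>h(m_u)>h(m_v)$, which is impossible. ∎

As $M\to\infty$, $\pi$ tends to the point mass at $x^\top$, and a Gibbs update tends to the assignment $x_v\leftarrow(m_u)_{u\sim v}$. At any fixed time, the distance to $\pi$ thus tends to the probability that the protocol is not at $x^\top$. There are finitely many states and permutations, so we may analyze the protocol and choose $M$ last.

We say that the protocol *stops* when an update first produces $\top$. A vertex that has produced $\top$ keeps that message. Indeed, at its next update either no neighbor has been updated, so its input is unchanged, or some neighbor has read $\top$ and now has message $\top$.

Call a time interval a *round* if every vertex is updated in it. Within $\Delta$ rounds of stopping, every message is $\top$. After one more round, the state is $x^\top$.

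### B.3 Proof of Theorem 2(b) and (c)

Choose a root $o$ with two distinct neighbors $a$ and $b$. The parameters are an integer $k\ge n$, thresholds $\theta(\alpha)$ that are constant on classes, and a default threshold $\theta_R$. All thresholds are integers of at least $2k+2$.

A message of $v$ other than $\top$ consists of a rank and one register for each walk from $v$ to $o$ of length at most $2k$. Registers hold integers between $0$ and the largest threshold. The rule outputs $\top$ if any input is $\top$, and otherwise acts as follows.

1. The register for $(v,u,\dots,o)$ copies the register of $u$ for $(u,\dots,o)$.
2. At the root, the register for the trivial walk is the *count* $N$. It is set to one plus the register of $a$ for $(a,o)$.
3. The root *recognizes* $\alpha$ if its register for each closed walk $W$ equals $N-\omega_\alpha(W)$. By Section B.1, it recognizes at most one class. It uses that class's threshold, or $\theta_R$ if it recognizes none. It outputs $\top$ if $N$ is at least the threshold.
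4. The rank is one plus the largest input rank, as in a Lamport clock [15]. If this exceeds a fixed cap, the output is $\top$.

In the *clean start*, all stored messages have zero registers and rank zero. From this start, ranks at time $t$ are at most $t+1$. We choose the cap so that they do not exceed it at the times considered below.

**Systematic Scan.** Until the protocol stops, let $N_s$ be the count computed in sweep $s$. Vertex $a$ is updated between consecutive updates of $o$, so $N_s=N_{s-1}+1$ for $s\ge2$. Hence $N_s\ge s$ from every start, and $N_s\le s+1$ from the clean start.

For $s>2k$, tracing the copies backward along a closed walk $W$ shows that its register holds

$$N_{s-\omega_\alpha(W)}=N_s-\omega_\alpha(W).$$

So the root recognizes $\alpha$. From every start, the protocol therefore stops by sweep $\theta(\alpha)$.

From the clean start, the count is below every threshold during the first $2k$ sweeps. The protocol then cannot stop before sweep $\theta(\alpha)-1$. For large $M$, we obtain

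$$\theta(\alpha)-1\le\tau(\alpha)\le\theta(\alpha)+\Delta+1. \tag{4}$$

Taking $k=n$ and $\theta_R=2n+2$ proves (b).

**Random Scan.** For (c), let $B$ be large and take

$$k=\lfloor\sqrt B\rfloor,\qquad\theta(\alpha)=\lceil\lambda(\alpha)B/n\rceil,\qquad\theta_R=\lceil\lambda_RB/(2n)\rceil .$$

The claim for systematic scans follows from (4).

Extend the random sequence of updated vertices to nonpositive times. For an update of $o$ at time $t_0$, define $t_{j+1}$ recursively as the last update of $o$ before the last update of $b$ before $t_j$. Reading the sequence backward, the successive intervals $(t_{j+1},t_j)$ avoid $a$ independently, each with probability $1/4$.

Suppose that $t_k\ge1$ and that the protocol has not stopped before $t_0$. For $j\le k$, the register for the walk that makes $j$ round trips from $o$ to $b$ holds the count from time $t_j$. This walk has winding number $j$ for every permutation. Recognition therefore requires the counts at $t_0,\dots,t_k$ to be distinct. That in turn requires an update of $a$ in all $k$ intervals, an event of probability $(3/4)^k$.

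With probability $1-o(1)$, the first $\lfloor B^{3/4}\rfloor$ updates contain $(ob)^k$ as a subsequence, so that $t_k\ge1$ whenever $t_0>B^{3/4}$. Also, $B^2(3/4)^k\to0$. Thus, with probability $1-o(1)$ and simultaneously for all starts, the root recognizes nothing at times in $(B^{3/4},B^2]$ up to the moment of stopping.

Let $J(t)$ be the largest $j$ such that the first $t$ updates contain $(ao)^j$ as a subsequence. From one update of $o$ to the next, both $J$ and the count increase by one if $a$ was updated in between, and neither changes otherwise. The count computed at time $t$ is therefore at least $J(t)$ from every start, and equals $J(t)+1$ from the clean start. From the clean start, it is below every threshold up to time $B^{3/4}$.

The waiting times between increments of $J$ are independent and identically distributed with mean $2n$. By the law of large numbers, $J$ reaches both $\theta_R-1$ and $\theta_R$ at time $(1+o(1))\lambda_RB$ in probability.

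Fix $\delta\in(0,1)$. With probability $1-o(1)$, the protocol stops by time $(1+\delta)\lambda_RB$ from every start, and has not stopped by time $(1-\delta)\lambda_RB$ from the clean start. The remaining $\Delta+1$ rounds take $o(B)$ steps with high probability. Choosing $M$ large for each $B$ gives $t_{\rm mix}(R)/B\to\lambda_R$. ∎

## C Proofs for Section 4

We use the following form of Warren's theorem [20], given in [9]. A list of $s\ge K$ real polynomials of degree at most $r$ in $K$ variables takes at most $(8ers/K)^K$ sign patterns in $\{-1,0,1\}^s$.

*Proof of Theorem 3.* Let $K=q^n$, and fix the support of $\pi$ in one of at most $2^K$ ways. Write $\pi(x)=w_x/Z$ on the support, where $w_x>0$ and $Z=\sum_xw_x$. Let $\Gamma$ be the product of the total weights of all lines that meet the support.

If $P_i$ is the matrix that updates variable $i$, then the entries of $\Gamma P_i$ are polynomials in $w$ of degree at most $nK$. Let $P_\alpha^{(t)}$ be the matrix of the first $t$ updates of $S_\alpha$. For $x,y$ in the support,

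$$p_{\alpha,x,y}=Z\Gamma^t\big(P^{(t)}_\alpha(x,y)-\pi(y)\big)$$

is a polynomial of degree at most $r=nKt+1$. There are at most $s=n!K^2$ of these polynomials. Padding the list if necessary, they take at most $(8ers/K)^K$ sign patterns.

Fix one such pattern $(\xi_{\alpha,x,y})$. For weights with this pattern, $\alpha\in F(\pi,t)$ exactly when

$$\sum_y\xi_{\alpha,x,y}\,p_{\alpha,x,y}-2\epsilon Z\Gamma^t\le0\qquad\text{for all }x.$$

So $F(\pi,t)$ is determined by the signs of a second list of at most $s$ polynomials of degree at most $r$. In total, there are at most $2^K(8ers/K)^{2K}$ possible sets. The logarithm of this number is $O(K(n\log(nq)+\log t))$. ∎

*Proof of Corollary 3.* (a) If every order is to be fast, use the uniform distribution. Otherwise, let $A$ be the permutations that are to be slow, and let $f\equiv\lceil(1+\delta/2)^n\rceil$. For large $n$, Stirling's formula gives

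$$q^{\,n-50\log_2^2n}\ge n!\,(1+\delta)^ne^{-O(\log^3n)}\ge\sum_{\alpha\in A}f(\alpha),$$

so Theorem 1 applies.

(b) Here $q^n\le e^{-\delta n}n!$. Sum the bound of Theorem 3 over all integers $t\le\exp(e^{\delta n/2})$. The logarithm of the sum is

$$O\big(e^{-\delta n/2}n!\big)+e^{\delta n/2}=o\big((n-1)!\big).\qquad∎$$

*Proof of Proposition 1.* Let $\gamma$ be the spectral gap of random scan, whose transition matrix is positive semidefinite. By [16, Theorem 12.4],

$$\frac1\gamma\le1+\frac{t_{\rm mix}(R)}{\log(1/(2\epsilon))}.$$

By [7, Theorem 1.3], the squared $L^2(\pi)$ norm of a sweep on mean-zero functions is at most $1-\gamma/(4(n+1))$. The inverse $\rho$ of the absolute spectral gap of a sweep therefore satisfies

$$\rho\le\frac{8(n+1)}{\gamma}=O_\epsilon\big(n\,t_{\rm mix}(R)\big).$$

By [12, Theorem 1.2], a chain on $K$ states with inverse absolute spectral gap $\rho$ mixes within

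$$2K\rho\log\rho+4(1+\log2)K\rho+2(\log\epsilon^{-1}-1)\rho$$

steps. Apply this to the sweep, with $K\le q^n$, and multiply by $n$ to count single updates. ∎
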